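# THE LIMITS OF SPARSITY PRESERVING CONVEXIFICATION FOR NONQUADRATIC PROBLEMS IN DIRECT OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program with optimal control structure and a positive definite reduced Hessian can be rewritten with convex stage costs at no loss of sparsity. We ask whether this remains true for nonquadratic costs. We admit every convex reformulation that reproduces the total cost as a function of the controls, with arbitrary auxiliary variables and arbitrary structure, and we measure its sparsity by treewidth. First, sparsity can be lost entirely. For every large horizon $N$ there is a problem with seven states, seven controls, linear dynamics, polynomial stage costs of degree depending on $N$, and a strongly convex total cost, all of whose convex reformulations have treewidth $\Omega(N)$. Second, good conditioning prevents this. For contractive, possibly nonlinear dynamics and convex control constraints, treewidth $O(\kappa)$ suffices when the dimensions and the contraction rate are fixed. Here $\kappa$ is the Lipschitz constant of the state gradient of the Hamiltonian divided by the modulus of strong convexity. Third, the exponent of $\kappa$ is optimal: for every $\varepsilon>0$, in a fixed dimension depending on $\varepsilon$, treewidth $\Omega(\min\{N,\kappa^{1-\varepsilon}\})$ is necessary in the worst case.

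**Key words.** convexification, optimal control, hidden convexity, extended formulations, treewidth

**AMS subject classifications.** 90C25, 90C30, 49M37, 90C60

## 1. Introduction.

Fast solvers for model predictive control draw on two properties of an optimal control problem (OCP). Sparsity makes the cost of a factorization linear in the horizon length [16]. Convexity of the individual stages lets a solver treat each stage by the tools of convex optimization. A problem can, however, be convex as a whole while its stages are not. Eliminating the states, known as *condensing* [5], then displays the convexity but gives up the sparsity. One would like to have both.

For quadratic problems this is possible. Verschueren, Zanon, Quirynen, and Diehl [19] showed that if the reduced Hessian is positive definite, then a transfer of cost between consecutive stages makes every stage convex. The number of states is unchanged, whatever the horizon and the conditioning. Na and Anitescu [14] gave uniform bounds for this procedure. Related results are the decomposition of positive semidefinite matrices with chordal sparsity [1] and the work of Griewank and Toint [10], who make the elements of a partially separable function locally convex by shifting quadratic terms.

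For a nonquadratic problem, these results apply to one quadratic model at a time. Convexifying the problem itself may call for other means. One can merge stages, as in partial condensing [3], let time windows overlap, as in Schwarz methods [15], or add variables, as in lossless convexification [13] and in sparse moment relaxations [11]. The failure of any one of these devices leaves the others available. We therefore ask whether a convex OCP always has *some* sparse formulation with convex terms.

The main contribution of this paper is a negative answer, together with the worst-case amount of sparsity that is lost. We consider all formulations that reproduce the total cost as a function of the controls, and we call the treewidth of their sparsity graph their *width*. Any number of auxiliary variables is allowed, and the formulation need not respect the order of time. We prove the following.

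(a) There are problems of horizon $N$ with seven states and controls, linear dynamics, polynomial stage costs, and a strongly convex total cost that require width $\Omega(N)$. Up to a constant factor, nothing is narrower than condensing. The degree of the costs depends on $N$.

(b) If the dynamics are contractive, the constraints are convex and act on the controls, and the total cost is strongly convex, then width $O(\kappa)$ suffices for every horizon. The condition number $\kappa$ is defined in Assumption 2.2. It involves no upper bound on the curvature in the controls alone.

(c) For every $\varepsilon>0$, there is a fixed dimension in which the class in (b) requires width $\Omega(\min\{N,\kappa^{1-\varepsilon}\})$.

The lower bounds (a) and (c) are the substance of the paper. The proof of (b) averages over shifted windows, a standard idea (see Baker [4]), and shows that (c) is essentially sharp.

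That small lifts imply low-rank factorizations goes back to Yannakakis [21] and to Gouveia, Parrilo, and Thomas [9]. Counting arguments were applied to extended formulations by Rothvoß [17], and limits of treewidth-based formulations of 0/1 sets were studied by Faenza, Muñoz, and Pokutta [8]. Our setting differs in that the function is already both convex and sparse, and the convex terms may be arbitrarily complicated. The only obstruction lies in displaying the two properties together. We count low-rank arrays with Warren's theorem [20], following Alon, Frankl, and Rödl [2]. The main new step is to store an array of high rank in a convex OCP of fixed dimension with nearly optimal conditioning.

Section 2 introduces the setting, and section 3 proves the upper bound. In section 4 we construct a family of convex OCPs, and in section 5 we show that some of them have no narrow convex formulation. Section 6 concludes the paper.

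## 2. Problem formulation.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set.

**Definition 2.1** (OCP and reduced cost). *We consider the problem*

$$\underset{x,\,u}{\text{minimize}}\quad \sum_{k=0}^{N-1} f_k(x_k,u_k) \tag{1a}$$

$$\text{subject to}\quad x_0=x_{\rm init},\quad x_{k+1}=\phi_k(x_k,u_k),\quad u_k\in U_k,\qquad k=0,\dots,N-1. \tag{1b}$$

*The sets $U_k\subset\mathbb R^{n_u}$ are nonempty, closed, and convex. There are convex sets $X_k\subset\mathbb R^{n_x}$ with $x_{\rm init}\in X_0$ and $\phi_k(X_k\times U_k)\subset X_{k+1}$. On $X_k\times U_k$, the functions $f_k,\phi_k$ are continuous, and they are differentiable in $x$. The* reduced cost *$J(u)$ is the value of* (1a) *along the trajectory generated by $u\in U:=U_0\times\dots\times U_{N-1}$, and $J=+\infty$ outside $U$.*

A terminal cost can be absorbed in $f_{N-1}$. We write $H_k(x,u,\lambda):=f_k(x,u)+\lambda^\top\phi_k(x,u)$. The costates of a trajectory are given by $\lambda_N=0$ and $\lambda_k=\nabla_xH_k(x_k,u_k,\lambda_{k+1})$.

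**Assumption 2.2.** *There are $\rho\in[0,1)$ and $L,\mu>0$ such that*

(i) *$|\phi_k(x,u)-\phi_k(x',u')|\le\rho|x-x'|+|u-u'|$ on $X_k\times U_k$;*

(ii) *$(x,u)\mapsto\nabla_xH_k(x,u,\lambda_{k+1})$ is $L$-Lipschitz on $X_k\times U_k$ for the costates of every feasible trajectory;*

(iii) *$J(u)-\frac\mu2|u|^2$ is convex.*

*We set $\kappa:=\max\{1,L/\mu\}$ and $\tau:=1/(1-\rho)$.*

The unit coefficient of $|u-u'|$ fixes the scaling of the controls. Condition (ii) bounds the state–state and state–control blocks of the exact Hessian. It places no restriction on cost terms that depend on $u_k$ alone.

**Definition 2.3** (convex formulation and width). *A* convex formulation *is a finite sum $\Gamma(u,z)=\sum_i\Gamma_i$, where $z$ is a finite vector of auxiliary variables and each $\Gamma_i$ is a convex function, with values in $\mathbb R\cup\{+\infty\}$, of a subset of the scalar components of $(u,z)$. Its* value function *is*

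$$\widehat J(u):=\inf_z\Gamma(u,z). \tag{2}$$

*Its* sparsity graph *joins two scalar variables if they occur in a common term, and its* width *is the treewidth of this graph. We write $w(J)$ for the least width of a convex formulation with $\widehat J=J$.*

Recall that treewidth plus one is the size of the largest clique created by symbolic Cholesky factorization under the best elimination order. Convex constraints enter Definition 2.3 as indicator functions. A convex OCP with linear dynamics and $m$ states thus has width less than $2m+n_u$. Condensing gives $w(J)<Nn_u$ whenever $J$ is convex. For linear dynamics, quadratic costs, and a positive definite reduced Hessian, [19, Theorems 3.6 and 3.10] give $w(J)<2n_x+n_u$.

*Remark* 2.4. Requiring equal values amounts to requiring equal solutions under all linear cost terms. Let $J$ be convex and differentiable on the interior of $U$. Suppose that, for every $g$, each minimizer of $J(u)-g^\top u$ also minimizes $\widehat J(u)-g^\top u$, with a finite value. Then $\nabla J(u)$ is a subgradient of $\widehat J$ at every interior point $u$. Integration along segments shows that $\widehat J-J$ is constant on the interior of $U$. Our lower bounds use interior points only, so they cover this notion of equivalence as well.

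## 3. Convexification with horizon-independent width.

### 3.1. Transfer of cost between windows.

For a length $r$ and $a=1-r,\dots,N-1$, define the window

$$W_a:=\{a,\dots,a+r-1\}\cap\{0,\dots,N-1\}.$$

Each stage $k$ lies in exactly $r$ windows, once in each position $k-a=0,\dots,r-1$. A *piece* on $W_a$ consists of controls $u_k\in U_k$ and states $x_k\in X_k$, $x_{k+1}=\phi_k(x_k,u_k)$ for $k\in W_a$. We require $x_0=x_{\rm init}$ if $0\in W_a$. Otherwise the first state is free.

Algorithm 1 adds curvature near the ends of each window and removes the same amount uniformly. We use the convention $0^0=1$, and $\operatorname{conv}F$ denotes the largest convex minorant of $F$.

---

**Algorithm 1.** Convexification by overlapping windows.

**Input:** problem (1) and $\rho,L,\mu$

1. $r:=\lceil6\tau^3\kappa\rceil$.
2. $\beta_i:=\frac12L\tau^2(\rho^i+\rho^{r-1-i})$ for $i=0,\dots,r-1$, and $\bar\beta:=\frac1r\sum_i\beta_i$.
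3. $\theta_i:=2L\tau(\mathbf 1_{i=0}-1/r)$ and $\vartheta_i:=\beta_i-\bar\beta$.
4. $F_a:=\sum_{k\in W_a}\big(f_k(x_k,u_k)+\theta_{k-a}|x_k|^2+\vartheta_{k-a}|u_k|^2\big)$ on pieces, and $F_a:=+\infty$ elsewhere.

**Output:** $\Gamma(u,x):=\frac1r\sum_a\operatorname{conv}F_a$

---

Note that $\sum_i\theta_i=\sum_i\vartheta_i=0$ and $\bar\beta\le L\tau^3/r$.

### 3.2. Exactness.

Let $\bar u\in U$ have states $\bar x_k$ and costates $\lambda_k$, and let $g\in\partial J(\bar u)$. We write $\Delta x_k=x_k-\bar x_k$ and $\Delta u_k=u_k-\bar u_k$, and we define

$$e_k(x,u):=H_k(x,u,\lambda_{k+1})-H_k(\bar x_k,\bar u_k,\lambda_{k+1})-\lambda_k^\top(x-\bar x_k)-g_k^\top(u-\bar u_k).$$

By Assumption 2.2(ii),

$$e_k(\bar x_k,\bar u_k)=0,\qquad|\nabla_xe_k(x,u)|\le L\big(|x-\bar x_k|+|u-\bar u_k|\big). \tag{3}$$

Along a feasible trajectory the costate terms telescope, so

$$\sum_{k=0}^{N-1}e_k(x_k,u_k)=J(u)-J(\bar u)-g^\top\Delta u\ge\frac\mu2|\Delta u|^2. \tag{4}$$

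**Lemma 3.1.** *Under Assumption* 2.2, *every piece on $W_a$ satisfies*

$$\sum_{k\in W_a}\big(e_k(x_k,u_k)+\theta_{k-a}|\Delta x_k|^2+\vartheta_{k-a}|\Delta u_k|^2\big)\ge0. \tag{5}$$

*Proof.* Unless indicated otherwise, sums run over $W_a$. Put $\nu_k:=|\Delta u_k|$ and $\xi:=|\Delta x_{\max(a,0)}|$, so that $\xi=0$ if $a\le0$. Let $y$ be the feasible state trajectory with controls $u_k$ on $W_a$ and $\bar u_k$ elsewhere. Contraction gives

$$|x_k-y_k|\le\rho^{k-a}\xi\quad(k\in W_a),\qquad|y_k-\bar x_k|\le\sum_{j\in W_a,\ j<k}\rho^{k-1-j}\nu_j\quad(\text{all }k).$$

Using (3), the identity $1+\rho\tau=\tau$, and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\sum_k|e_k(x_k,u_k)-e_k(y_k,u_k)|&\le L\sum_k\rho^{k-a}\xi\Big(\tfrac12\rho^{k-a}\xi+|y_k-\bar x_k|+\nu_k\Big)\\&\le\tfrac12L\tau\xi^2+L\tau\xi\sum_j\rho^{j-a}\nu_j\\&\le L\tau\xi^2+\tfrac12L\tau^2\sum_j\rho^{j-a}\nu_j^2.\end{aligned}$$

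Along $y$, the stages before the window contribute zero to (4). If $a+r<N$, those after it contribute at most

$$\tfrac12L\tau|y_{a+r}-\bar x_{a+r}|^2\le\tfrac12L\tau^2\sum_j\rho^{a+r-1-j}\nu_j^2.$$

Hence (4), applied to $y$, yields

$$\sum_ke_k(x_k,u_k)\ge\sum_k\Big(\frac\mu2-\beta_{k-a}\Big)\nu_k^2-L\tau\xi^2.$$

Moreover, $|\Delta x_{k+1}|^2\le\rho|\Delta x_k|^2+\tau\nu_k^2$ implies $\sum_k|\Delta x_k|^2\le\tau\xi^2+\tau^2\sum_k\nu_k^2$. The left-hand side of (5) is therefore at least

$$L\tau\Big(1-\frac{2\tau}r\Big)\xi^2+\Big(\frac\mu2-\frac{3L\tau^3}r\Big)\sum_k\nu_k^2\ge0.\qquad∎$$

**Theorem 3.2** (upper bound). *Under Assumption* 2.2, *Algorithm* 1 *yields a convex formulation with $\widehat J=J$. In particular, for every horizon $N$,*

$$w(J)\le8\tau^3\kappa\,(n_x+n_u).$$

*Proof.* Inserting the trajectory generated by $u$ gives $\widehat J(u)\le J(u)$, since the weights sum to zero.

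Let $\bar u$ lie in the relative interior of $U$, so that a subgradient $g$ exists. By Lemma 3.1, $F_a$ is bounded below by the affine function

$$\begin{aligned}\sum_{k\in W_a}\Big(&f_k(\bar x_k,\bar u_k)+g_k^\top\Delta u_k+\lambda_k^\top\Delta x_k-\lambda_{k+1}^\top\Delta x_{k+1}\\&+\theta_{k-a}(|x_k|^2-|\Delta x_k|^2)+\vartheta_{k-a}(|u_k|^2-|\Delta u_k|^2)\Big).\end{aligned}$$

The same holds for $\operatorname{conv}F_a$, which thus never equals $-\infty$. Summing over $a$ and dividing by $r$ gives

$$\Gamma(u,x)\ge J(\bar u)+g^\top\Delta u+\lambda_0^\top\Delta x_0.$$

As $\Gamma=+\infty$ unless $x_0=x_{\rm init}$ and $u\in U$, we have $\widehat J=J$ on the relative interior of $U$ and outside $U$. For any $u\in U$ and $0<t<1$, convexity of $\widehat J$ now gives

$$J((1-t)u+t\bar u)\le(1-t)\widehat J(u)+tJ(\bar u).$$

Letting $t\to0$ shows that $J(u)\le\widehat J(u)$.

Finally, the variable sets of the windows form a path decomposition with bags of size at most $(r+1)(n_x+n_u)$, and $r+1\le8\tau^3\kappa$. ∎

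The output can be written as a convex OCP with linear dynamics, whose state is a shift register holding the last $r$ states and controls. Theorem 3.2 concerns sparsity only, and we do not bound the cost of evaluating the convex envelopes.

## 4. A family of problems with hidden convexity.

In [19], convexity is certified by matrices $\overline Q_k$ that are added to one stage and subtracted from the next. The problems constructed here have a similar certificate, but its matrices $Q_k(p)$ vary with a state component $p$. Near each of many polytopes, $Q_k$ is the Hessian of a function. These functions disagree by constants at the vertices where the polytopes touch. In section 5 we show that every convex formulation has to transmit constants of this kind.

We fix an integer $d\ge1$ and put $D:=(d+1)(2d+1)$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. *Smooth* means $C^\infty$, and $\|F\|_{C^2}$ is the supremum of $|F|$, $|\nabla F|$, and $\|\nabla^2F\|$ on the domain in question.

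### 4.1. A configuration without short cycles.

The following lemma uses bilinear equations to exclude short cycles, in the spirit of Lazebnik and Ustimenko [12].

**Lemma 4.1.** *For every $M\ge2$ there are a finite set $V$ of* vertices, *a coloring $\operatorname{col}:V\to\{0,\dots,M-1\}$, and a family $\mathcal L$ of subsets of $V$, called* lines, *with the following properties.*

(a) *Every line has exactly one vertex of each color, and every vertex lies on a line. Moreover, $|\mathcal L|\ge M$ and $|V|\le3|\mathcal L|$.*

(b) *The bipartite vertex–line incidence graph has no cycle of length at most $8$.*

(c) *There are points $p_v\in\mathbb R^D$ with $|p_v|\le1$, linear functions $A_\ell$ with $|\nabla A_\ell|\le1$, and a number $\gamma\in(0,1]$ with $\gamma^{-1}\le CM^{64/d}$, such that*

$$A_\ell(p_v)=0\ \ (v\in\ell),\qquad A_\ell(p_v)\le-\gamma\ \ (v\notin\ell),\qquad|p_v-p_{v'}|\ge\gamma\ \ (v\ne v').$$

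*Proof.* Let $j\in\{2,3,4\}$, and let $e_1,\dots,e_j$ and $i_1,\dots,i_j$ be cyclic sequences in $\{0,\dots,M-1\}$ in which consecutive entries differ. We claim that the bilinear form

$$\sum_{t=1}^jX_{e_t}(Y_{i_{t+1}}-Y_{i_t}) \tag{6}$$

in the indeterminates $X_e,Y_i$ is nonzero. This is clear if some $e_t$ occurs only once. Otherwise $j=4$ and $e_1=e_3\ne e_2=e_4$. The coefficient of $X_{e_1}$ is then $Y_{i_2}+Y_{i_4}-Y_{i_1}-Y_{i_3}$, which is nonzero because $i_2\notin\{i_1,i_3\}$.

Put $q:=\lceil2(3M^8)^{1/d}\rceil$ and draw $\alpha_e,\beta_i\in\{1,\dots,q\}^d$ independently and uniformly. By the Schwartz–Zippel lemma [18], a nonzero polynomial of degree two vanishes at a uniform point with coordinates in $\{1,\dots,q\}$ with probability at most $2/q$. A given form (6) therefore vanishes in all $d$ coordinates with probability at most $1/(3M^8)$. There are fewer than $3M^8$ forms. Writing $\circ$ for the entrywise product, we can thus fix the vectors so that

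$$\sum_{t=1}^j\alpha_{e_t}\circ(\beta_{i_{t+1}}-\beta_{i_t})\ne0\quad\text{for all such sequences.} \tag{7}$$

In particular, the $\beta_i$ are distinct.

For each slope index $e$ and each $b\in\{1,\dots,dq^2\}^d$, define a line

$$\ell:=\{(i,\ b+\alpha_e\circ\beta_i):i=0,\dots,M-1\}.$$

Let $V$ be the union of the lines, with $\operatorname{col}(i,y)=i$. On a cycle of length $2j$, consecutive vertices have different colors, and consecutive lines have different slope indices. The increments of $y$ around the cycle sum to zero, which contradicts (7) if $j\le4$. This proves (b) and shows that the lines are distinct. Hence $|\mathcal L|=M(dq^2)^d$ and $|V|\le M((d+1)q^2)^d\le3|\mathcal L|$, which proves (a).

For $v=(i,y)$ let $\hat v:=(1,\beta_i,y)\in\mathbb Z^{2d+1}$, and let $E_\ell:=[-b\ \ {-\operatorname{diag}}(\alpha_e)\ \ I]$. The integer vector $E_\ell\hat v$ vanishes exactly when $v\in\ell$. Choose $\varrho=Cq^2$ to bound all $|\hat v|$ and all Frobenius norms $\|E_\ell\|_F$. We identify the symmetric matrices of order $2d+1$ isometrically with $\mathbb R^D$ and set

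$$p_v:=\varrho^{-2}\hat v\hat v^\top,\qquad A_\ell(p):=-\varrho^{-2}\operatorname{tr}(E_\ell\,p\,E_\ell^\top),\qquad\gamma:=\varrho^{-4}.$$

Then $A_\ell(p_v)=-\gamma|E_\ell\hat v|^2$. The first column of $p_v$ is $\varrho^{-2}\hat v$, and the $\hat v$ are distinct. This gives (c). ∎

We introduce $\delta:=\gamma^2/40$ and the sets

$$K_\ell:=\operatorname{conv}\{p_v:v\in\ell\},\qquad K:=\bigcup_\ell K_\ell,\qquad P:=\operatorname{conv}\bigcup_\ell(K_\ell\times K_\ell).$$

Thus $P$ is the convex hull of the pairs $(p_v,p_{v'})$ with $v,v'$ on a common line. We say that $p$ is *near* $\ell$ if $\operatorname{dist}(p,K_\ell)<\delta$.

**Lemma 4.2.** (a) *If a convex combination of points $p_v$ has distance less than $2\delta$ from $K_\ell$, then the vertices outside $\ell$ have total weight less than $2\delta/\gamma$ in it.*

(b) *If $p$ is near two different lines, then they have exactly one common vertex $v$, and $|p-p_v|<\gamma/8$.*

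*Proof.* The value of $A_\ell$ at the combination exceeds $-2\delta$, which gives (a).

For (b), let $p$ be near $\ell$ and $\ell'$, and take $y\in K_\ell$ with $|y-p|<\delta$. By (a), the vertices of $\ell\setminus\ell'$ have weight less than $2\delta/\gamma<1$ in $y$. So a common vertex $v$ exists, and it is unique by Lemma 4.1(b). Finally, $|p-p_v|<\delta+4\delta/\gamma\le\gamma/8$. ∎

### 4.2. Coupling two consecutive stages.

We first need a penalty that vanishes on a convex set and is strongly convex in every direction away from it.

**Lemma 4.3.** *Let $Z$ be a nonempty compact convex subset of the ball $\{|y|\le2\}$ in $\mathbb R^D$ or $\mathbb R^{2D}$. There is a smooth convex function $\sigma_Z\ge0$ on $\{|y|\le3\}$ that vanishes on $Z$, has $\|\sigma_Z\|_{C^2}\le C\delta^{-2}$, and satisfies $\nabla^2\sigma_Z(y)\succeq I$ whenever $\operatorname{dist}(y,Z)\ge\delta/4$.*

*Proof.* Let $a(y)$ be the distance from $y$ to the closed $\delta/16$-neighborhood of $Z$. For $|y|\le4$ put

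$$F(y):=\frac{a(y)^2}{17-|y|^2}=\max_{t\ge0}\big(2t\,a(y)+t^2|y|^2-17t^2\big).$$

Since $a^2$ has a $2$-Lipschitz gradient, $F$, $\nabla F$, and the Lipschitz constant of $\nabla F$ are bounded by absolute constants. The function in parentheses is $2t^2$-strongly convex, and the maximum is attained at some $t\ge a(y)/17$. Hence $F$ is convex and $\nabla^2F\succeq2(a/17)^2I$ almost everywhere.

Convolve $F$ with a mollifier of radius $\delta/16$. The result vanishes on $Z$, and its Hessian is at least $2(\delta/136)^2I$ at distance $\delta/4$ or more from $Z$. Multiplication by $C\delta^{-2}$ completes the proof. ∎

Choose smooth functions $\psi_v$ with values in $[0,1]$ that equal one within distance $\gamma/4$ of $p_v$ and vanish beyond distance $\gamma/3$, with derivatives of order $j\le2$ bounded by $C\gamma^{-j}$. Their supports are disjoint.

An *array* is a family of numbers $t(\ell,v)\in[-4,4]$ indexed by the incidences $v\in\ell$. Given an array, we define

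$$\Psi^\ell:=\sum_{v\in\ell}t(\ell,v)\psi_v,\qquad Q(p):=\begin{cases}\nabla^2\Psi^\ell(p)&\text{if $p$ is near $\ell$},\\0&\text{if $p$ is near no line}.\end{cases} \tag{8}$$

The matrix $Q(p)$ is well defined: if $p$ is near two lines, both Hessians vanish by Lemma 4.2(b). Let $\chi(p):=1$ if $\operatorname{dist}(p,K)\ge\delta/4$, and $\chi(p):=0$ otherwise.

In general, the functions $\Psi^\ell$ cannot be joined into one function on $K$, even after adding constants. The next lemma shows that their *differences* can be joined into one function of two variables.

**Lemma 4.4.** *There is a constant $B=C\delta^{-4}$ such that, for every array, there is a smooth function $h$ on $\{|p|\le2,\ |p'|\le2\}$ with $\|h\|_{C^2}\le B$ and*

$$h(p,p')=\Psi^\ell(p)-\Psi^\ell(p')\qquad\text{for all }\ell\text{ and all }p,p'\in K_\ell, \tag{9}$$

$$\nabla^2h(p,p')\succeq\begin{bmatrix}Q(p)-B\chi(p)I&0\\0&-Q(p')-B\chi(p')I\end{bmatrix}. \tag{10}$$

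*Proof. Step 1: constants along short walks.* For a walk $\ell,v,\ell'',v',\ell'$ in the incidence graph, with repetitions allowed, put

$$\Theta(\ell,\ell'):=-t(\ell,v)+t(\ell'',v)-t(\ell'',v')+t(\ell',v').$$

Each edge contributes its entry with a sign given by the direction of traversal. Two such walks from $\ell$ to $\ell'$ combine to a closed walk of length $8$. By Lemma 4.1(b), its edges form a tree, so each is traversed equally often in both directions. Thus $\Theta(\ell,\ell')$ does not depend on the walk. Also, $\Theta(\ell,\ell)=0$.

*Step 2: gluing.* Let $\Omega_s$ be the open set of pairs $(p,p')$ for which $\operatorname{dist}(p,K)$, $\operatorname{dist}(p',K)$, and $\operatorname{dist}((p,p'),P)$ are all less than $s$. For $(p,p')\in\Omega_\delta$, choose lines with $p$ near $\ell$ and $p'$ near $\ell'$, and set

$$h^0(p,p'):=\Psi^\ell(p)-\Psi^{\ell'}(p')+\Theta(\ell,\ell'). \tag{11}$$

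We check that this is defined and independent of the choice. Let $(\ell_1,\ell_1')$ be a second choice, possibly the same. Take a point of $P$ within distance $\delta$ of $(p,p')$, and write it as a convex combination of pairs $(p_v,p_{v'})$ with $v,v'$ on a common line. By Lemma 4.2(a), each of the conditions $v\notin\ell$, $v\notin\ell_1$, $v'\notin\ell'$, $v'\notin\ell'_1$ has weight less than $2\delta/\gamma$. As $8\delta/\gamma<1$, there are $v\in\ell\cap\ell_1$ and $v'\in\ell'\cap\ell_1'$ on a common line $\ell''$. The required walks therefore exist, and (11) equals

$$\big[\Psi^\ell(p)-t(\ell,v)\big]-\big[\Psi^{\ell'}(p')-t(\ell',v')\big]+t(\ell'',v)-t(\ell'',v').$$

If $\ell_1\ne\ell$, the first bracket vanishes for both lines, by Lemma 4.2(b). The same holds for the second bracket if $\ell_1'\ne\ell'$. So both choices give the same value.

A choice that is valid at one point is valid in a neighborhood. Hence $h^0$ is smooth on $\Omega_\delta$, with Hessian $\operatorname{diag}(Q(p),-Q(p'))$. Multiply $h^0$ by the characteristic function of $\Omega_{3\delta/4}$ mollified at radius $\delta/8$, and extend by zero. This gives a smooth function $h^1$ that equals $h^0$ on $\Omega_{\delta/2}$. For some $\Lambda=C\delta^{-2}$, it satisfies

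$$\|h^1\|_{C^2}\le\Lambda,\qquad\big\|\nabla^2h^1-\operatorname{diag}(Q(p),-Q(p'))\big\|\le\Lambda. \tag{12}$$

*Step 3: compensating for the cutoff.* Let $\zeta$ be smooth with values in $[0,1]$, equal to zero where $\operatorname{dist}(p,K)\le\delta/4$ and to one where $\operatorname{dist}(p,K)\ge\delta/2$, with derivatives of order $j\le2$ bounded by $C\delta^{-j}$. The second derivative of $\zeta(p)^2|p'|^2$ in a direction $(\xi,\xi')$ is

$$|p'|^2\,\xi^\top\nabla^2(\zeta^2)\xi+8\zeta\,(\nabla\zeta^\top\xi)(p'^\top\xi')+2\zeta^2|\xi'|^2\ \ge\ \zeta(p)^2|\xi'|^2-C\delta^{-2}\chi(p)|\xi|^2. \tag{13}$$

We define

$$h:=h^1+\Lambda\big(\sigma_P(p,p')+\zeta(p)^2|p'|^2+\zeta(p')^2|p|^2\big).$$

Then $\|h\|_{C^2}\le C\delta^{-4}$. The added terms vanish on $K_\ell\times K_\ell\subset\Omega_{\delta/2}$, which gives (9).

For (10), take $B=C\delta^{-4}$ large enough to absorb the negative terms coming from (13), with $\Lambda$ to spare. It remains to cover the error in (12). There are three cases.

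- On $\Omega_{\delta/2}$ the error is zero.
- If $\operatorname{dist}((p,p'),P)\ge\delta/2$, it is covered by $\Lambda\nabla^2\sigma_P\succeq\Lambda I$.
- If $\operatorname{dist}(p,K)\ge\delta/2$, then $\zeta(p)=\chi(p)=1$. Now (13) supplies $\Lambda|\xi'|^2$, and the spare part of $B$ covers $\Lambda|\xi|^2$. The case $\operatorname{dist}(p',K)\ge\delta/2$ is symmetric. ∎

### 4.3. The optimal control problem.

A formulation may group the stages in any order. To defeat all orders at once, we use an expander. By [6], there is an absolute constant $\eta>0$ such that, for every large even $M$, some simple $3$-regular graph on $\{0,\dots,M-1\}$ has at least $\eta|S|$ edges leaving every set $S$ with $|S|\le M/2$. Let $G$ be its adjacency matrix plus the identity. Each row of $G$ has four ones.

For a large horizon $N$, let $M$ be the largest even integer with $2M\le N$. The problem depends on sign vectors $\omega_\ell\in\{-1,1\}^M$, one for each line, which we choose in section 5. Define vectors in $\mathbb R^N$, indexed by $k=0,\dots,N-1$, by

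$$a(\ell):=(G\omega_\ell,\ -\omega_\ell,\ 0),\qquad s^v:=\text{row }\operatorname{col}(v)\text{ of }[\,I\ \ G\ \ 0\,].$$

For a set $T$ of stages and $v\in\ell$ with $i=\operatorname{col}(v)$, put

$$t_T(\ell,v):=\sum_{k\in T}a_k(\ell)s_k^v=\sum_{j=0}^{M-1}G_{ij}\big(\mathbf 1_T(i)-\mathbf 1_T(M+j)\big)\omega_{\ell,j}. \tag{14}$$

This is an array of integers, and it vanishes if $T$ is empty or contains all stages.

Let $t_k$ be the array for $T=\{0,\dots,k-1\}$. Let $\Psi_k^\ell$, $Q_k$, and $h_k$ be the objects that (8) and Lemma 4.4 associate with it. Since $t_0=t_N=0$, we have $\Psi^\ell_0=\Psi^\ell_N=0$ and $Q_0=Q_N=0$.

The controls are $u_k=(p_k,s_k)\in\mathbb R^D\times\mathbb R$, and $X_k=U_k$ is the closed ball of radius $2$. The dynamics are $x_{k+1}=u_k$, with $x_{\rm init}=0$. We define

$$R_k^\ell(p,s):=B_2A_\ell(p)+B_1\sigma_{K_\ell}(p)+a_k(\ell)s+\Psi_k^\ell(p)-\Psi_{k+1}^\ell(p),$$

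$$J^0(u):=\sum_{k=0}^{N-1}\max_{\ell\in\mathcal L}R_k^\ell(p_k,s_k)+\sum_{k=1}^{N-1}h_k(p_{k-1},p_k). \tag{15}$$

For a sequence of lines $\boldsymbol\ell=(\ell_0,\dots,\ell_{N-1})$, let $J^{\boldsymbol\ell}$ be (15) with the $k$th maximum replaced by $R_k^{\ell_k}$. Then $J^0=\max_{\boldsymbol\ell}J^{\boldsymbol\ell}$. Each vertex defines a control sequence $u^v$ by $u_k^v:=(p_v,s_k^v)$.

**Lemma 4.5.** *For suitable $B_1=C\delta^{-4}$ and $B_2=C\delta^{-7}$, and for all sign vectors, the following hold.*

(a) *Every $J^{\boldsymbol\ell}$ is convex on $U$.*

(b) *If $u\in U$ and $p_k\in K_\ell$ for all $k$, then $J^0(u)\ge\sum_ka_k(\ell)s_k$.*

(c) *$J^0(u^v)=0$ for every $v\in V$.*

*Proof.* (a) The function $R_k^\ell$ is a linear function of $s$ plus a function of $p$. We claim that

$$\nabla^2_{pp}R_k^\ell\succeq Q_k(p)-Q_{k+1}(p)+2B\chi(p)I. \tag{16}$$

If $\operatorname{dist}(p,K_\ell)<\delta/4$, this follows from $\chi(p)=0$, definition (8), and convexity of $\sigma_{K_\ell}$. Otherwise $B_1\nabla^2\sigma_{K_\ell}\succeq B_1I$, which suffices if $B_1\ge2B+C\gamma^{-2}$.

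Now add (16) and (10) over all stages. In the block of $p_k$, the function $h_k$ contributes $-Q_k(p_k)$, and $h_{k+1}$ contributes $Q_{k+1}(p_k)$. These cancel the corresponding terms in (16), also at the two ends, where $Q_0=Q_N=0$. The terms containing $\chi$ have a nonnegative sum. Hence $\nabla^2J^{\boldsymbol\ell}\succeq0$.

(b) Take $\boldsymbol\ell=(\ell,\dots,\ell)$. Both $A_\ell$ and $\sigma_{K_\ell}$ vanish on $K_\ell$, and by (9) all terms $\Psi_k^\ell$ cancel.

(c) By (9), $h_k(p_v,p_v)=0$. If $v\in\ell$, then

$$R_k^\ell(u_k^v)=a_k(\ell)s_k^v+t_k(\ell,v)-t_{k+1}(\ell,v)=0.$$

If $v\notin\ell$, then $R_k^\ell(u_k^v)\le-B_2\gamma+C\delta^{-6}$, which is nonpositive for a suitable $B_2$ because $\gamma\ge\delta$. ∎

It remains to make the problem smooth and strongly convex.

**Lemma 4.6.** *For all sign vectors, there are polynomial stage costs for which the above problem satisfies Assumption* 2.2 *with*

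$$\rho=0,\qquad\mu=\frac1{100N},\qquad L\le CN^{512/d},$$

*and for which $|J-J^0|\le1/8$ on $U$.*

*Proof.* With $\beta:=24N\log|\mathcal L|$, replace the $k$th maximum in (15) by

$$R_k:=\beta^{-1}\log\sum_\ell\exp(\beta R_k^\ell).$$

This changes $J^0$ by at most $1/24$. The result equals $\beta^{-1}\log\sum_{\boldsymbol\ell}\exp(\beta J^{\boldsymbol\ell})$, which is convex by Lemma 4.5(a). Next add $\mu|u|^2\le4N\mu<1/24$. We obtain a $2\mu$-strongly convex reduced cost whose stage costs

$$h_k(p_{k-1},p_k)+R_k(u_k)+\mu|u_k|^2,\qquad h_0:=0,$$

are smooth functions of $(x_k,u_k)$. Only $h_k$ depends on the state. So the state gradient has Lipschitz constant at most $B=C\delta^{-4}\le CN^{512/d}$.

Finally, approximate each stage cost on $X_k\times U_k$ by a polynomial to within $\mu/2$ in the $C^2$ norm. Each $u_k$ occurs in at most two stages, so the Hessian of the reduced cost changes by at most $\mu$ in norm. Its value changes by at most $N\mu/2<1/24$. ∎

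## 5. A lower bound for all convex formulations.

We call a set $T$ of stages *balanced* if

$$M/4\le|T\cap\{0,\dots,M-1\}|\le3M/4.$$

An integer array $t$ is *$m$-representable* if there are vectors $\nu_\ell,\xi_v\in\mathbb R^m$ with

$$|t(\ell,v)-\nu_\ell^\top\xi_v|<\tfrac12\qquad\text{for all }v\in\ell. \tag{17}$$

We show that a narrow formulation makes $t_T$ representable in low dimension for some balanced $T$. We then choose the signs so that this is impossible.

### 5.1. What a separator has to transmit.

We use the standard separator property of treewidth [7, Chapter 7]. For a graph of treewidth $w$ and any set $S$ of its nodes, the nodes can be partitioned into $Y^-,Y^0,Y^+$ such that $|Y^0|\le w+1$, no edge joins $Y^-$ to $Y^+$, and $|S\cap Y^\pm|\le2|S|/3$.

**Lemma 5.1.** *Let $J$ be as in Lemma* 4.6. *Suppose that a convex formulation of width $w\le M/12-1$ satisfies $|\widehat J-J|\le1/4$ on the interior of $U$. Then $t_T$ is $(w+D+3)$-representable for some balanced set $T$.*

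*Proof.* Apply the separator property to the sparsity graph with $S=\{s_0,\dots,s_{M-1}\}$, and let $T:=\{k:s_k\notin Y^+\}$. This set contains at least $M/3$ and at most $2M/3+w+1$ of the first $M$ stages, so it is balanced.

The variables of each term $\Gamma_i$ form a clique. Therefore $\Gamma=\Gamma^-+\Gamma^+$, where $\Gamma^\pm$ is convex and depends only on the variables in $Y^\pm\cup Y^0$.

On the interior of $U$ we have $|\widehat J-J^0|\le3/8$. By Lemma 4.5(c), for every $v$ there is a point $y^v=(u^v,z^v)$ with $\Gamma(y^v)\le1/2$. Put

$$\xi_v:=\big(y^v|_{Y^0},\ \Gamma^-(y^v),\ p_v,\ 1\big).$$

This vector has at most $w+D+3$ entries, and we pad it with zeros if necessary.

Fix a line $\ell$, and let $\pi,\pi'$ be probability vectors on $\ell$ under which $\xi_v$ has the same mean. Define a point $y=(u,z)$ as the $\pi$-mean of the $y^v$ on $Y^-\cup Y^0$ and as their $\pi'$-mean on $Y^+\cup Y^0$. The two prescriptions agree on $Y^0$. By convexity, and because $\Gamma^-(y^v)$ is a component of $\xi_v$,

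$$\Gamma(y)\le\sum_v\pi_v\Gamma^-(y^v)+\sum_v\pi'_v\Gamma^+(y^v)=\sum_v\pi'_v\Gamma(y^v)\le\tfrac12.$$

The points $p_v$ also have the same mean under $\pi$ and $\pi'$. Hence every $p_k$ equals this mean and lies in $K_\ell$, however its components are split between $Y^-$ and $Y^+$. The component $s_k\in[0,1]$ is the $\pi$-mean of $s_k^v$ if $k\in T$, and the $\pi'$-mean otherwise. In particular, $u$ is interior to $U$. Using $\sum_ka_k(\ell)s_k^v=0$ and Lemma 4.5(b), we obtain

$$\sum_{v\in\ell}(\pi_v-\pi'_v)\,t_T(\ell,v)=\sum_ka_k(\ell)s_k\le J^0(u)\le\Gamma(y)+\tfrac38\le\tfrac78. \tag{18}$$

By linear programming duality,

$$\min_\nu\max_{v\in\ell}|t_T(\ell,v)-\nu^\top\xi_v|=\max\Big\{\sum_{v\in\ell}\theta_v\,t_T(\ell,v):\ \sum_{v\in\ell}\theta_v\xi_v=0,\ \sum_{v\in\ell}|\theta_v|\le1\Big\}.$$

A feasible $\theta$ sums to zero, because $\xi_v$ has a component equal to one. If $\sum_v|\theta_v|=1$, then $\theta=(\pi-\pi')/2$ for a pair $\pi,\pi'$ as above. By (18) and scaling, the optimal value is at most $7/16$. A minimizer $\nu_\ell$ therefore satisfies (17). ∎

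### 5.2. Choosing the signs.

Warren's theorem [20] states that $n_1$ real polynomials of degree at most two in $n_2\le n_1$ variables take at most $(8en_1/n_2)^{n_2}$ different sign patterns in $\{-1,1\}^{n_1}$.

**Lemma 5.2.** *There is an absolute constant $c_0\in(0,1/12]$ such that, for all large $M$, the signs $\omega_\ell$ can be chosen so that no array $t_T$ with $T$ balanced is $\lfloor c_0M\rfloor$-representable.*

*Proof.* Draw all signs independently and uniformly, and fix a balanced set $T$. By (14), the entries of $t_T$ on the line $\ell$ form the vector $G_T\omega_\ell$, where

$$(G_T)_{ij}:=G_{ij}\big(\mathbf 1_T(i)-\mathbf 1_T(M+j)\big).$$

At least $\eta M/4$ edges $\{i,j\}$ of the expander have exactly one endpoint in $T$. For such an edge, $(G_T)_{ij}\ne(G_T)_{jj}$, so column $j$ is nonzero. Since the expander has degree three, $G_T$ has at least $\eta M/12$ nonzero columns.

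Every nonzero column has a nonzero entry in some row of a given row basis, and each row has at most four nonzero entries. Thus $\operatorname{rank}G_T\ge\eta M/48$. Once the signs outside a column basis are fixed, the value of $G_T\omega_\ell$ determines the remaining signs. By independence over the lines, for every fixed array $t$,

$$\Pr(t_T=t)\le2^{-\eta M|\mathcal L|/48}. \tag{19}$$

Now let $m:=\lfloor c_0M\rfloor$. An $m$-representable array is determined by the signs of the $8M|\mathcal L|$ quadratic polynomials

$$\nu_\ell^\top\xi_v-j-\tfrac12,\qquad v\in\ell,\quad j=-4,\dots,3,$$

none of which vanishes under (17). They involve $m(|V|+|\mathcal L|)\le4m|\mathcal L|$ variables. Warren's theorem with $n_2=4m|\mathcal L|$ bounds the number of such arrays by

$$(16eM/m)^{4m|\mathcal L|}\le(16e/c_0)^{4c_0M|\mathcal L|}\le2^{\eta M|\mathcal L|/96},$$

provided that $c_0$ is small enough in terms of $\eta$.

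The array $t_T$ depends only on $T\cap\{0,\dots,2M-1\}$. By (19), the probability that $t_T$ is $m$-representable for some balanced $T$ is at most $2^{2M-\eta M|\mathcal L|/96}$. Since $|\mathcal L|\ge M$, this is less than one for large $M$. ∎

### 5.3. The main result.

**Theorem 5.3** (loss of sparsity). *There is an absolute constant $c>0$ with the following property. For every $d\ge1$ there are $C_d$ and $N_d$ such that, for every $N\ge N_d$, some problem* (1) *with*

- *$n_x=n_u=(d+1)(2d+1)+1$ and dynamics $x_{k+1}=u_k$,*
- *controls constrained to a ball, and polynomial stage costs of degree depending on $N$,*
- *Assumption* 2.2 *satisfied with $\rho=0$ and $\kappa\le C_dN^{1+512/d}$*

*has $w(J)\ge cN$. More strongly, every convex formulation with $|\widehat J-J|\le1/4$ on the interior of $U$ has width at least $cN$.*

*Proof.* Choose the signs by Lemma 5.2 and the stage costs by Lemma 4.6. Suppose that such a formulation has width $w$ with $w+D+3\le\lfloor c_0M\rfloor$. Then Lemma 5.1 applies and contradicts Lemma 5.2. Hence $w\ge c_0M-D-3$. Since $M\ge N/2-2$, this is at least $c_0N/3$ for large $N$. ∎

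The case $d=1$ gives statement (a) of the introduction. There $J$ is a sum of polynomials in the pairs $(u_{k-1},u_k)$, so its original sparsity graph has treewidth at most $13$. For every convex formulation and every elimination order, on the other hand, symbolic Cholesky factorization creates a dense block of order $\Omega(N)$.

Taking $d$ large shows that the dependence on $\kappa$ in Theorem 3.2 has the optimal exponent.

**Corollary 5.4** (worst-case width). *Fix $\rho\in[0,1)$. Let $w_n(N,\kappa)$ be the largest value of $w(J)$ over all problems* (1) *with horizon $N$ and $n_x=n_u=n$ that satisfy Assumption* 2.2 *with rate $\rho$ and condition number at most $\kappa$. Then*

$$w_n(N,\kappa)\le16\,n\,\tau^3\min\{N,\kappa\}.$$

*Conversely, for every $\varepsilon\in(0,1)$ there are a dimension $n$ and a constant $c_\varepsilon>0$ such that, for all sufficiently large $N$ and $\kappa$,*

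$$w_n(N,\kappa)\ge c_\varepsilon\min\{N,\kappa^{1-\varepsilon}\}.$$

*Proof.* The upper bound follows from Theorem 3.2 and from condensing.

For the lower bound, take $d:=\lceil512/\varepsilon\rceil$ and apply Theorem 5.3 with the horizon

$$N':=\min\big\{N,\ \lfloor(\kappa/C_d)^{1/(1+\varepsilon)}\rfloor\big\}.$$

Append $N-N'$ stages with cost $\frac\mu2|u_k|^2$, which leaves $L$ and $\mu$ unchanged. In any exact convex formulation of the longer problem, fix the appended controls at zero. This gives an exact formulation of the shorter problem and does not increase the width. The width is therefore at least $cN'$, and $1/(1+\varepsilon)\ge1-\varepsilon$. ∎

*Remark* 5.5. The sharpness in Corollary 5.4 refers to the condition number of Assumption 2.2. For linear dynamics one could instead use the ratio $\bar\kappa$ between a bound on the full stage Hessians and $\mu$. In Lemma 4.6 we have $\|\nabla^2R_k\|\le C\beta\delta^{-14}$, so $\bar\kappa\le CN^{2+1792/d}\log N$. For long horizons and a dimension depending on $\varepsilon$, our results thus place the worst-case width between $\Omega(\bar\kappa^{1/2-\varepsilon})$ and $O(\bar\kappa)$. We do not determine the exponent for $\bar\kappa$.

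## 6. Conclusions.

For quadratic optimal control problems, convexity of the reduced problem can be displayed without any loss of sparsity. We showed that for nonquadratic costs this can fail for every convex formulation of the reduced cost, already with linear dynamics and seven states and controls. Under contraction and strong convexity, and with convex constraints on the controls, the worst-case width is governed by $\min\{N,\kappa\}$. The upper and lower bounds agree up to an arbitrarily small loss in the exponent of $\kappa$ when the fixed dimension is large enough.

The hard instances are time varying, their degree grows with the horizon, and they are obtained by counting. It remains open whether there are explicit, time-invariant instances of bounded degree, and what the smallest dimension is in which width $\Omega(N)$ occurs. Further questions are the exponent in Remark 5.5 and the extension of Theorem 3.2 to noncontractive dynamics and state constraints.
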